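# SINGLE LEVELS OF RANDOM MATRICES IN AN EXTERNAL SOURCE: A LOEWNER FLOW, AND THE CLOSURE OF A GAP FOR EVERY β ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian ensemble with a deterministic source, for any Dyson index $\beta\ge1$; this includes real symmetric matrices. Neither a determinantal kernel nor a tridiagonal model is available in general. We prove that the distribution of each level is nevertheless an escape probability. A simple level of the source is made to diffuse and to drive the others by Loewner's equation. The probability that it escapes to $+\infty$ is exactly the probability that the corresponding random level lies above a given energy. When the source is tuned to a cusp, where a gap closes, the limit law of each level is given by a diffusion in at most three variables. For the two levels which border the gap, it is determined by a linear boundary value problem. Both tails of each of these laws are $\exp[-(C+o(1))\beta|x|^{8/3}]$, with $C=9/(16\cdot5^{5/3})$. The results concern one level at a time, not joint laws.

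## 1. INTRODUCTION

The distribution of the largest level of a Gaussian matrix was found by Tracy and Widom [1] from a Fredholm determinant. A second description, valid for every $\beta$, came from the tridiagonal models of Dumitriu and Edelman [2]. Ramírez, Rider and Virág [3] showed that the Tracy–Widom distribution function is the probability that the diffusion

$$dw=\sigma\,dB+(x+s-w^2)\,ds,\qquad \sigma=2/\sqrt\beta, \tag{1.1}$$

started at $+\infty$, does not explode. Bloemendal and Virág [4] identified a finite starting point with a source of rank one, obtained a linear partial differential equation, and extended both to finite rank.

The cusp is the other generic singularity of a density of states. Brézin and Hikami [5,6] found it for $H=H_0+V$, where $V$ is Gaussian and the source $H_0$ has the levels $\pm a$ in equal numbers. At $a=1$ two bands touch and the density vanishes like $|\lambda|^{1/3}$. For $\beta=2$ they derived the Pearcey kernel, a Hamiltonian system for the probability of an empty interval, and its decay $\exp(-Cs^{8/3})$. This case has since been analyzed rigorously [7–10] and shown to be universal [11].

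Those calculations rest on a determinantal structure which is special to $\beta=2$. Cipolloni, Erdős, Krüger and Schröder [12] proved cusp universality for real symmetric matrices, and pointed out that the limiting statistics are not known explicitly. The method of [3,4] does not apply, because a source of full rank destroys the tridiagonal model. The recent characterization of local statistics by loop equations [13] treats the bulk and the edge.

In this paper we replace the tridiagonal model by a flow of the source. It gives an exact representation of the law of a level, for any size, any source and any $\beta\geq1$ (Theorem 1). At the closure of a gap it reduces to

$$dw=\sigma\,dB+\big[-X+(\tau+2s)w-w^3\big]ds,\qquad dX=-w\,ds,\qquad X_0=x. \tag{1.2}$$

For the source $\pm a$ with $a^2=1+\tau N^{-1/2}$, the lowest level of the upper band satisfies

$$\lim_{N\to\infty}\mathbb P\big(N^{3/4}\lambda_{N/2+1}>x\big)=\lim_{w_0\to+\infty}\mathbb P\big(w_s\to+\infty\big). \tag{1.3}$$

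Theorem 2 gives this for general sources and for every level near the cusp. Theorem 3 is the associated boundary value problem. Theorem 4 gives the tails, in which the exponent $8/3$ of [6] reappears for all $\beta\ge1$.

Several ingredients have earlier sources. The equations (2.4) below are of the type found by Muirhead and Kaneko for hypergeometric functions of matrix argument [14]. Without its linear drift, and up to a change of time unit, our flow is the driving process of $\mathrm{SLE}_{8/\beta}(2,\dots,2)$. Its relation to such equations is familiar from the work of Cardy and Dubédat [15]. What is new, to our knowledge, is that this flow computes the law of a level, and that it closes on finitely many variables at a cusp.

## 2. The flow of the source

Fix $\beta\ge1$ and a source $a_1\le\dots\le a_N$. The levels $\lambda_1\le\dots\le\lambda_N$ are defined by Dyson's equations [16, §4.3],

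$$d\lambda_i=\sqrt{2/\beta}\;dB_i+\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j},\qquad \lambda(0)=a. \tag{2.1}$$

For $\beta=1,2,4$ and $t=1/N$, they have the law of the eigenvalues of $H_0+V$, where $H_0=\mathrm{diag}(a)$ and $V$ has density proportional to $\exp(-\frac{\beta N}{4}\mathrm{Tr}V^2)$. We fix $t>0$ and an energy $E$, and set

$$P_k(a)=\mathbb P(\lambda_k(t)>E).$$

Let $a_i$ be a simple level of the source. The *$i$-th flow* moves $w=a_i$ and the other levels in a new time $s$:

$$dw=\sigma\,dB+\Big[\frac{w-E}{t}+\sum_{j\ne i}\frac1{w-a_j}\Big]ds,\qquad da_j=\frac{ds}{a_j-w}\quad(j\ne i). \tag{2.2}$$

The interval $J_s=(a_{i-1}(s),a_{i+1}(s))$, with $a_0=-\infty$ and $a_{N+1}=+\infty$, increases with $s$.

The flow exists for all $s$. There is no explosion, since the drift of $\sum a_j^2$ is at most $C(1+\sum a_j^2)$. When the distance $y$ from $w$ to an end of $J_s$ is small, its drift is at least $2/y$ minus a locally bounded term. Comparison with a Bessel process of dimension $1+\beta\ge2$ then excludes collisions.

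**Theorem 1.** *Let $\beta\ge1$, $t>0$ and $E\in\mathbb R$.*

*(i) If $a_i$ is simple, every $P_k$ is a martingale along the $i$-th flow.*

*(ii) If $a_k$ is simple, then in the $k$-th flow $w_s$ tends almost surely to $+\infty$ or to $-\infty$, and*

$$\mathbb P(\lambda_k(t)>E)=\mathbb P(w_s\to+\infty). \tag{2.3}$$

Multiple levels are obtained as limits, since $P_k$ is continuous.

*Proof.* We first show that $P_k$, extended to a symmetric function on $\mathbb R^N$, satisfies for each $i$

$$\frac2\beta\,\partial_i^2P_k+\sum_{j\ne i}\frac{\partial_iP_k-\partial_jP_k}{a_i-a_j}+\frac{a_i-E}{t}\,\partial_iP_k=0. \tag{2.4}$$

By translation take $E=0$. Let $\mathcal D_i=\partial_i+\frac\beta2\sum_{j\ne i}(a_i-a_j)^{-1}(1-s_{ij})$ be the Dunkl operators, where $s_{ij}$ exchanges two variables. The transition law of (2.1) is known [17]. For bounded symmetric $f$,

$$\mathbb Ef(\lambda(t))=\int_{\mathbb R^N}f(y)\,\Gamma(a,y)\,|\Delta(y)|^\beta dy,\qquad \Gamma=\mathrm{const}\cdot e^{-\omega(|a|^2+|y|^2)/2}\,\mathcal E(\omega a,y).$$

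Here $\omega=\beta/2t$, $\Delta$ is the Vandermonde determinant, and $\mathcal E$ is the Dunkl kernel. This kernel is entire, is invariant under simultaneous permutations, and satisfies

$$\mathcal E(\omega a,y)=\mathcal E(\omega y,a),\qquad \mathcal D_i^a\mathcal E(a,y)=y_i\mathcal E(a,y),\qquad |\partial_a^\nu\mathcal E(a,y)|\le|y|^{|\nu|}e^{|a||y|}.$$

In particular $P_k$ is smooth, and $\mathcal D_i^a\Gamma=\omega(y_i-a_i)\Gamma=-\mathcal D_i^y\Gamma$. Operators in $a$ commute with operators in $y$, so

$$(\mathcal D_i^a+\omega a_i)\,\mathcal D_i^a\Gamma=-\omega\,\mathcal D_i^y(y_i\Gamma).$$

Exchanging $y_i$ and $y_j$ in the term containing $s_{ij}$ gives

$$\int f\,\mathcal D_i^y(y_i\Gamma)\,|\Delta|^\beta dy=\int f\,\frac{\partial}{\partial y_i}\big(y_i\Gamma|\Delta|^\beta\big)\,dy.$$

For $P_k$, the function $f$ depends only on the signs of the $y_j$. The integral over $y_i$ then vanishes on each half-line, because of the factor $y_i$. Thus $(\mathcal D_i+\omega a_i)\mathcal D_iP_k=0$, which for a symmetric function is (2.4). The operator in (2.4) is the generator of (2.2), and (i) follows.

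Next we compare $\lambda$ with a system $\lambda'$ of $k\le N$ particles driven by $B_1,\dots,B_k$. The differences $\delta_i=\lambda_i-\lambda_i'$ satisfy

$$\dot\delta_i\le-\sum_{j\le k,\ j\ne i}\frac{\delta_i-\delta_j}{(\lambda_i-\lambda_j)(\lambda_i'-\lambda_j')}.$$

Hence $\sum_{i\le k}(\delta_i^+)^2$ does not increase. With $N$ particles in both systems, this shows that every $P_k$ is nondecreasing in each $a_j$. Starting $k$ particles at $a_k$, and using also the mirror argument, we obtain

$$g_-(a_k)\le P_k(a)\le g_+(a_k). \tag{2.5}$$

The functions $g_\pm$ are tail probabilities of extreme levels of sourceless ensembles centered at $a_k$. They increase from $0$ to $1$ and take neither value.

In the $k$-th flow, $w$ is almost surely unbounded. Indeed, if it is bounded, the other levels go to $\pm\infty$. Its drift is then bounded, and so are the increments $B_{j+1}-B_j$, an event of probability zero.

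The bounded martingale $P_k(a(s))$ converges. By (2.5) and the unboundedness of $w$, its limit is $0$ or $1$. By (2.5) again, $w_s\to-\infty$ in the first case and $w_s\to+\infty$ in the second. Taking expectations gives (2.3). ∎

## 3. The flow at the closure of a gap

Take $t=1/N$. Let the source consist of *background* levels $\alpha_j$ and a fixed number $r\ge0$ of further levels. Given a point $u_N$, put

$$m_\nu=\frac1N\sum_j(\alpha_j-u_N)^{-\nu},\qquad \ell=(Nm_4)^{-1/4}.$$

We assume that, as $N\to\infty$,

$$\ell^{-1}\min_j|\alpha_j-u_N|\to\infty,\qquad N\ell^2(1-m_2)\to\tau\in\mathbb R,\qquad N\ell^3m_3\to0. \tag{3.1}$$

The equalities $m_2=1$, $m_3=0$ are the usual conditions for a cusp. The source $\pm a$ of (1.3) satisfies (3.1) with $u_N=0$ and $\ell=aN^{-1/4}$.

The further levels are placed at $u_N+\ell c_j$, with fixed $c_1\le\dots\le c_r$. If $k$ is the number of background levels below $u_N$, the scaled levels are

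$$\hat\lambda_i=N\ell\,(\lambda_{k+i}-u_N+m_1).$$

For a simple $c_i$, the *$i$-th cusp flow* is defined by $w=c_i$, $(X_0,T_0)=(x,\tau)$ and

$$
\begin{aligned}
dw&=\sigma\,dB+\Big[-X+Tw-w^3+\sum_{j\ne i}\frac1{w-c_j}\Big]ds,\\
\dot X&=-w,\qquad \dot T=2,\qquad \dot c_j=\frac1{c_j-w}\quad(j\ne i).
\end{aligned}\tag{3.2}
$$

It exists for all $s$, by the argument given for (2.2) applied to $X^2+\sum c_j^2$. We set

$$F_i(x,\tau;c_1,\dots,c_r)=\mathbb P(w_s\to+\infty).$$

**Theorem 2.** *Let $\beta\ge1$ and assume (3.1).*

*(i) If $1\le i\le r$ and $c_i$ is simple, then $\mathbb P(\hat\lambda_i>x)\to F_i(x,\tau;c)$.*

*(ii) If $r=0$, then for each fixed $i\in\mathbb Z$ the level $\hat\lambda_i$ converges in law to a real random variable $\xi_i$ without atoms. The variable $\xi_{1-i}$ has the law of $-\xi_i$, and for $i\ge1$*

$$\mathbb P(\xi_i>x)=\lim_{M\to\infty}F_i(x,\tau;\underbrace{M,\dots,M}_{i-1},2M). \tag{3.3}$$

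In (3.3) the first $i-1$ levels remain equal along the flow. There are therefore three random coordinates, and only two when $i=1$.

To derive (3.2), we move $u_N$ to the origin and measure levels in units of $\ell$, and $t$ in units of $\ell^2$. This preserves (2.1). In the new units put

$$d=\min_j|\alpha_j|,\qquad \mu_\nu=\sum_j\alpha_j^{-\nu},\qquad X=\frac Et+\mu_1,\qquad T=\frac1t-\mu_2 .$$

Then, exactly,

$$\frac{u-E}t+\sum_j\frac1{u-\alpha_j}=-X+Tu-\mu_3u^2-\gamma(u)u^3,\qquad \gamma(u)=\sum_j\frac1{\alpha_j^3(\alpha_j-u)}. \tag{3.4}$$

Suppose that the driving level $w$ lies between the negative and the positive background. Each $|\alpha_j|$ then increases, and each term of $\gamma=\gamma(w)$ is positive. Differentiation gives

$$\dot X=-\mu_3-\gamma w,\qquad \dot T=2\gamma,\qquad |\dot\mu_3|\le\frac{3\gamma}d,\qquad|\dot\mu_4|\le\frac{4\gamma}{d^2}. \tag{3.5}$$

Moreover

$$\frac{\mu_4}{1+|w|/d}\le\gamma\le\frac{\mu_4}{1-|w|/d}, \tag{3.6}$$

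the upper bound holding for $|w|<d$. The cusp flow is the case $\gamma=\mu_4=1$, $\mu_3=0$, $d=\infty$.

This comparison controls only bounded times, whereas (2.3) involves $s\to\infty$. Two lemmas bridge the difference. For either flow, write the drift of $w$ as $b_s(w)$, where $b_s$ is a function on the interval $J_s$ between the neighbors of $w$.

**Lemma 1.** *Consider a cusp flow, or the flow (2.2) with $1<i<N$. Let $u\in J_0$ satisfy $u<w_0$ and $b_0'(u)\ge0$. Then*

$$\mathbb P(w\text{ ever reaches }u)\le4\exp\Big[-\frac\beta4\Big(\int_u^{w_0}b_0^+(v)\,dv-5\Big)\Big].$$

*For $u>w_0$ the same bound holds with $\int_{w_0}^u b_0^-$. Here $b^\pm=\max(\pm b,0)$.*

**Lemma 2.** *In a cusp flow, $w_s$ tends almost surely to $+\infty$ or to $-\infty$.*

They are proved in Appendices A and B. The essential point is that Lemma 1 is uniform in $N$ and in the source.

*Proof of Theorem 2(i).* Say that a sequence of finite systems *converges to* $(x,\tau,c)$ if $d\to\infty$, $\mu_3\to0$, $\mu_4\to1$, and their coordinates $X,T,c_j$ tend to $x,\tau,c_j$. The systems of the theorem, with $E$ chosen to correspond to $\hat\lambda_i=x$, form such a sequence. We show that $P_{k+i}\to F_i$ along every convergent sequence.

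Since $\sum|\alpha_j|^{-3}\ge d\mu_4\to\infty$ while $\mu_3\to0$, the number of background levels of each sign tends to infinity. So Lemma 1 applies to these systems.

Drive all the flows by the same Brownian motion. In the variable $w-\sigma B$ they are ordinary differential equations. While $w$ and $s$ stay bounded, (3.5) and (3.6) give $\gamma\to1$, $\mu_4\to1$ and $\mu_3\to0$ uniformly. By Gronwall's inequality, for each $s$ the systems at time $s$ converge almost surely to the state of the cusp flow. By (3.4), their functions $b_s$ and $b_s'$ converge locally uniformly.

Fix $u>|c_i(0)|$. On the event that $w_s\to+\infty$ in the cusp flow, we have $X_s\to-\infty$. For large $s$, therefore,

$$u\in J_s,\qquad w_s>u+1,\qquad b_s'(u)>0,\qquad\text{and}\qquad\int_u^{u+1}b_s\to\infty .$$

At fixed $s$, strict inequalities of this kind pass to the finite systems. By Lemma 1 and Theorem 1(ii), the value of $P_{k+i}$ at time $s$ tends to $1$, when the limit is taken first along the sequence and then in $s$. On the event $w_s\to-\infty$ it tends likewise to $0$. Lemma 2, Theorem 1(i) and dominated convergence conclude the proof. ∎

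Since the convergence holds along all convergent sequences, a diagonal argument shows that $F_i$ is continuous. It is nondecreasing in each $c_j$, because $P_{k+i}$ is. For part (ii) one must bring levels in from the background. This is done in Appendix C.

For $r=1$ write $F(x,\tau,w)=F_1(x,\tau;w)$, so that $\mathbb P(\xi_1>x)=F(x,\tau,+\infty)$.

**Theorem 3.** *For $\beta\ge1$, $F$ is the unique bounded $C^2$ solution on $\mathbb R^3$ of*

$$\frac2\beta\frac{\partial^2F}{\partial w^2}+(\tau w-w^3-x)\frac{\partial F}{\partial w}-w\frac{\partial F}{\partial x}+2\frac{\partial F}{\partial\tau}=0 \tag{3.7}$$

*such that $F\to1$ as $(x,\tau,w)\to(-\infty,+\infty,+\infty)$ and $F\to0$ as $(x,\tau,w)\to(+\infty,+\infty,-\infty)$.*

*Proof.* The continuous function $F$ is a martingale along (1.2), so it solves (3.7) in the sense of distributions. The field $\partial_w$, the first order part of (3.7), and their commutator $(\tau-3w^2)\partial_w-\partial_x$ span $\mathbb R^3$. Hence $F$ is smooth, by Hörmander's theorem [18].

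For $x\le0$, $\tau\ge0$ and $w\ge1$, Lemma 1 applies with $u=0$, and its integral is at least $\tau/2-1/4$. With Lemma 2 this gives the first limit. The second is its mirror image.

Any other such solution is a bounded martingale along (1.2). By Lemma 2 and the boundary conditions, it converges to the indicator of $\{w_s\to+\infty\}$. It therefore equals $F$. ∎

## 4. The large $x$ behavior

**Theorem 4.** *For fixed $\beta\ge1$, $\tau\in\mathbb R$ and $i\in\mathbb Z$, and for either sign,*

$$\lim_{x\to\infty}x^{-8/3}\ln\mathbb P(\pm\xi_i>x)=-\frac{9\beta}{16\cdot5^{5/3}}. \tag{4.1}$$

Write $f(v)=-X+Tv-v^3$. The mechanism is as follows. A path which starts at large $x$ and escapes to $+\infty$ is expected to leave the region

$$\mathcal R=\{X>2(T^+/3)^{3/2}\},$$

in which $f$ is negative on the positive axis. Holding $w$ against its drift costs $\frac\beta8\int f(w)^2ds$. We solve this variational problem here. The estimates which justify it are in Appendix D.

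The region $\mathcal R$ is parametrized smoothly by $p,q>0$ through

$$T=3p^2-3q,\qquad X=2p^3+3pq=5p^3-Tp .$$

We define

$$I=24p^2q^3-\tfrac32q^4 .$$

From $\dot X=-w$ and $\dot T=2$ we find

$$\dot p=\frac{2p-w}{3(4p^2+q)},\qquad\dot q=2p\dot p-\frac23,\qquad \dot I=4q^3-12pq^2(w+2p). \tag{4.2}$$

Put $z=w-p$ and $Q=z^2+3pz+q$. Then $f(w)=-zQ-2q(z+3p)$, and squaring gives

$$f(w)^2+\dot I=Q^2\,(z^2+4q). \tag{4.3}$$

So $\int f(w)^2ds$ is at least the decrease of $I$, with equality when $Q=0$.

For $T\ge0$ we have $q\le p^2$, and $Q$ has a simple root $z\in(-p,0)$. If $w$ follows this root, (4.2) gives $\dot p>0$ and $\dot q\le-1/3$. The boundary $q=0$ is then reached in finite time, with $\int f(w)^2ds$ equal to the initial value $I_0$ of $I$. For $X=x\to\infty$ and bounded $T$ we have $q\sim p^2$ and $x\sim5p^3$, so

$$I_0\sim\frac{45}2\Big(\frac x5\Big)^{8/3}. \tag{4.4}$$

Multiplication by $\beta/8$ gives the constant in (4.1).

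For the upper bound we shall use the function

$$g(w)=-\frac{2q^2(z+6p)}{z^2+2q},\qquad\text{for which}\qquad g-f=zQ\,\frac{z^2+4q}{z^2+2q}.$$

Since $z^2(z^2+4q)\le(z^2+2q)^2$, the identity (4.3) gives $(g-f)^2\le f^2+\dot I$, that is,

$$2gf-g^2\ge-\dot I. \tag{4.5}$$

## 5. SUMMARY AND DISCUSSION

For any source and any $\beta\ge1$, the law of a level is an escape probability for a Loewner flow. The drift evolves by the single equation (A.1) below. This equation preserves the quadratic drifts $x-u^2$, for which the flow is (1.1). It also preserves the cubic drifts $-X+Tu-u^3$, for which the flow is (1.2). The edge and the cusp are thus described by the same construction.

The function $\phi(x,\tau)=\int e^{-y^4/4-\tau y^2/2+ixy}dy$ of [6] has a place in it. The operator in (3.7) maps $w\phi+\partial_x\phi$ to $(\tau-w^2)(w\phi+\partial_x\phi)$. The surface $w=-\partial_x\phi/\phi$ is therefore invariant under the flow without noise.

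We have not obtained the joint law of two levels, and hence not the spacing distribution for general $\beta$. With two energies, the computation leading to (2.4) gives equations of third order, which are not those of a diffusion. We have also not treated $\beta<1$, where the driving level collides with its neighbors, nor non-Gaussian matrices.

## Appendix A: Proof of Lemma 1

We use the divided differences $b[u,v]=(b(u)-b(v))/(u-v)$ and $b[u,v,y]$. For both flows, direct differentiation gives

$$\partial_sb_s(v)=-\partial_v\,b_s[v,w_s]. \tag{A.1}$$

On $J_s$ we have $b_s'''<0$, and $b_s\to-\infty$ at the right end. The poles move away from $u$, and $T$ increases in the cusp flow, so $b_s'(u)\ge0$ for all $s$. Thus $b_s$ first increases and then decreases to the right of $u$.

Set

$$\Phi=\int_u^wb_s^+,\qquad\Psi=\int_u^{\sup J_s}b_s^+,\qquad Z=\Psi-\Phi\ge0 .$$

We may assume $\Phi_0>2$, and we stop when $\Phi=2$. This happens before $w$ can reach $u$. Until then, the set to the right of $u$ where $b_s>0$ is an interval $(y_-,y_+)$, with

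$$w>y_-,\qquad b(y_-)\ge0,\qquad b'(y_-)\ge0,\qquad b(y_+)=0 .$$

Concavity of $b'$ gives

$$b[y_-,w]\ge\tfrac12\big(b'(y_-)+b'(w)\big)\ge\tfrac12b'(w). \tag{A.2}$$

By (A.1), $\dot\Psi=R:=b[y_-,w]-b[y_+,w]$. Since $b'''<0$,

$$R=-(y_+-y_-)\,b[y_-,y_+,w]\ge-(y_+-y_-)\,b[y_-,y_+,y_-]=b'(y_-)-b[y_-,y_+]\ge0 .$$

Let $\theta=\beta/4$ and $K=3e^{3\theta}$. We show that

$$U=e^{-\theta\Phi}+Ke^{-\theta\Psi}$$

has nonpositive drift. Itô's formula holds for $\Phi$ with $\partial_w^2\Phi=b'\mathbf 1_{b>0}$, as one sees by smoothing the positive part.

If $w\ge y_+$, then $\Phi$ and $\Psi$ both have drift $R\ge0$ and zero diffusion coefficient, and the claim holds.

If $w<y_+$, then $\partial_s\Phi=b[y_-,w]-b'(w)\ge-b'(w)/2$. With $b$ and $b'$ evaluated at $w$, the drift of $U$ is at most

$$-\theta e^{-\theta\Phi}\Big[\frac{b^2}2+\Big(\frac2\beta-\frac12\Big)b'+KRe^{-\theta Z}\Big]. \tag{A.3}$$

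The coefficient of $b'$ lies in $[-\frac12,\frac32]$. There are two cases.

* If $b'\ge0$, then $b$ increases on $[y_-,w]$, so $\Phi\le(w-y_-)b$. By (A.2), $b'/2\le b/(w-y_-)\le b^2/\Phi\le b^2/2$. The bracket is nonnegative.
* If $b'<0$, then $b'$ decreases on $[w,y_+]$, so $b[y_+,w]\le b'$. With (A.2) this gives $R\ge|b'|/2$. It also gives $|b'|\le b/(y_+-w)\le b^2/Z$. For $Z\ge3$ the first term of the bracket is at least $\frac32|b'|$, and for $Z<3$ the last term is.

So the stopped process $U$ is a nonnegative supermartingale. The probability that $\Phi$ reaches $2$ is at most

$$e^{2\theta}(1+K)e^{-\theta\Phi_0}\le4e^{-\theta(\Phi_0-5)}.$$

The statement for $u>w_0$ follows by reflection. ∎

## Appendix B: Proof of Lemma 2

Consider times at which $T>0$, and put $\eta=X/T$. Then $\dot\eta=-(w+2\eta)/T$.

*Step 1: $w$ is unbounded.* On the event that $w$ is bounded, the other $c_j$ go to $\pm\infty$ and $\eta$ is bounded. The bounded process $\zeta=w-\eta$ then satisfies $d\zeta=(T\zeta+O(1))ds+\sigma dB$. Variation of constants gives

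$$\zeta_s+G_s=O(1/T_s),\qquad G_s=\sigma\int_s^\infty\exp\Big(-\int_s^{s'}T\Big)dB_{s'} .$$

The variable $G_s$ is Gaussian, is independent of $\zeta_s$, and has variance of order $1/T_s$. Hence $\mathbb P(|\zeta_s+G_s|\le T_s^{-3/4})\to0$. By Fatou's lemma, the event has probability zero.

*Step 2.* Almost surely, the following statement and its mirror image hold for all rationals $u<v$:

$(*)$ If $u\in J_s$, $\eta_s<u$ and $w_s>v$ at arbitrarily large times, then $w_s>u$ for all large $s$.

Indeed, these times may be taken rational. After the first of them, $[u,v]$ stays at a positive distance from the poles. On this interval $b_s(y)=T(y-\eta)+O(1)$ and $b_s'=T+O(1)$. By Lemma 1, the conditional probability of the conclusion tends to one along these times. Lévy's zero-one law gives $(*)$.

*Step 3.* We claim that, up to reflection, $\sup w=+\infty$ and $\limsup\eta\le0$. If $w$ is eventually of one sign, say positive, this follows from Step 1 and $\dot X=-w$.

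Otherwise $w$ vanishes at arbitrarily large times, and $0\in J_s$ for large $s$. Apply $(*)$ with $u=0$ and $v=\delta$. For large $s$, the inequality $\eta\le-\delta$ forces $w\le\delta$, and hence $\dot\eta\ge\delta/T$. Since $\int ds/T=\infty$, we get $\liminf\eta\ge-\delta$. With the mirror statement, $\eta\to0$, and the claim again follows from Step 1.

Now $(*)$ applies to every large rational $u$, so $w_s\to+\infty$. ∎

## Appendix C: Levels coming in from the background

**Lemma 3.** *Let $M\ge M_0(r)$. Consider the flow driven by $w=c_r$, in a finite system or in the cusp flow. Suppose that initially*

$$c_r\ge M,\quad c_{r-1}\le M-1,\quad|X|\le\frac{M^3}{50},\quad|T|\le\frac{M^2}{50},\quad|\mu_3|\le1,\quad\mu_4\ge\frac34,\quad d\ge M .$$

*Stop when $w=M$ or when $\Lambda=\int\gamma w\,ds$ reaches $4/M$. This takes a time at most $16/M^2$. Meanwhile $X,T,c_1,\dots,c_{r-1}$ change by at most $8/M$, and $\mu_3,\mu_4$ by at most $1/d$. The probability of stopping with $w\ne M$ is at most $e^{-\beta M^4/128}$.*

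*Proof.* Before stopping, $\int\gamma\,ds\le4/M^2$. By (3.5) this controls $T$, $\mu_3$ and $\mu_4$, and in particular $\mu_4\ge1/2$. By (3.6),

$$\gamma w\ge\tfrac12\,(1/w+1/d)^{-1}\ge M/4 .$$

This bounds the time, and hence the changes of $X$ and of the $c_j$.

By (3.4), the drift of $w$ is at most $(M/25+C_r)w^2-\gamma w^3\le-\gamma w^3/2$. Itô's formula gives

$$\frac1M\ge\frac1{w_s}-\frac1{w_0}\ge\frac{\Lambda_s}2-\sigma\int_0^s\frac{dB}{w^2}.$$

If $\Lambda$ reaches $4/M$, the last martingale reaches $1/M$. Its quadratic variation is at most $64/(\beta M^6)$, so the exponential martingale inequality gives the bound. ∎

*Proof of Theorem 2(ii).* Fix $i\ge1$. Let $(A_r)$ be the statement that $P_{k+i}$ has a limit $F^{(r)}(x,\tau;c)$ along all sequences converging to $(x,\tau,c)$, whenever $c_1<\dots<c_r$. We have proved $(A_i)$, with $F^{(i)}=F_i$.

Under $(A_r)$, a diagonal argument shows that $F^{(r)}$ is continuous and that the convergence is uniform on compact sets. Theorem 1(i) and the convergence of the flows show that $F^{(r)}$ is a martingale along the $r$-th cusp flow. Write $y=(x,\tau,c_1,\dots,c_{r-1})$. We shall deduce $(A_{r-1})$, with

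$$F^{(r-1)}(y)=\lim_{M\to\infty}F^{(r)}(y,M). \tag{C.1}$$

We first need continuity in $y$, uniformly for large $c_r$. Take $M$ large. Start two cusp flows at $(y,M')$ and $(y',M')$, with $M'\ge M$ and the same noise, and stop both at the time given by Lemma 3 for the first.

The nonlinear part of the drift of $c$ is minus the gradient of $w^4/4-\sum_{j<r}\ln(w-c_j)$, which is convex. The difference $D$ of the two vectors $(X,c)$ therefore satisfies

$$\frac d{ds}|D|\le C|D|+|\tau-\tau'|\,w .$$

Since $\int w\,ds\le4/M$, we have $|D|\le C|y-y'|$ at the stopping time. Except with probability $e^{-\beta M^4/128}$, the first flow is then in a compact set of states with distinct $c_j$, and this set does not depend on $M'$. Optional stopping and the continuity of $F^{(r)}$ give

$$\limsup_{y'\to y}\ \sup_{M'\ge M}\big|F^{(r)}(y',M')-F^{(r)}(y,M')\big|\le e^{-\beta M^4/128}. \tag{C.2}$$

Now take a sequence converging to $y$. Rename its smallest positive background level $c_r$. This changes $X,T,\mu_3,\mu_4$ by $O(1/d)$. If the level is multiple, lower it so slightly that $P_{k+i}$ changes by $o(1)$. Run its flow as in Lemma 3. Theorem 1(i) and $(A_r)$ give

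$$\limsup\big|P_{k+i}-F^{(r)}(y,M)\big|\le e^{-\beta M^4/128}+\sup_{|y'-y|\le C/M}\big|F^{(r)}(y',M)-F^{(r)}(y,M)\big| .$$

By (C.2) the right side tends to zero as $M\to\infty$. This proves $(A_{r-1})$ and (C.1).

After $i$ steps, $\mathbb P(\hat\lambda_i>x)$ converges to a continuous function $G_i(x)=F^{(0)}(x,\tau)$. By monotonicity in $c$, the iterated limit (C.1) equals the limit in (3.3). Reflection gives the limit $G_{1-i}(x)=1-G_i(-x)$ for $\hat\lambda_{1-i}$.

It remains to check that no mass is lost at infinity. Since $G_{1-i}\le G_i$, it suffices that $G_i(x)\to0$ as $x\to+\infty$. This follows from the upper bound in Appendix D, which is proved directly for $G_i$. ∎

## Appendix D: Proof of Theorem 4

By the ordering of the levels and by reflection, it suffices to bound $G_i(x)$ from above and $G_{1-i}(x)$ from below, for $i\ge1$. We take $r=i$ and put $n=x^{4/3}$.

Apply (C.1) and Lemma 3 successively, at the heights $M,M+1,\dots,M+i-1$. For $M\ge4x^{1/3}$ and large $x$, this and its mirror image give

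$$G_i(x)\le\sup F_i(x',\tau';c)+ie^{-\beta M^4/128},\qquad G_{1-i}(x)\ge\tfrac12\inf F_1(x',\tau';c). \tag{D.1}$$

The supremum and infimum are over $|x'-x|\le1$, $|\tau'-\tau|\le1$ and distinct $c_j\in[-2M,2M]$. All estimates below are uniform over these data.

Let $h(s,v)$ be $C^1$ in $s$, with a Lipschitz derivative $h'$ in $v$. In the sum $\Sigma=\sum_{j=1}^rh(s,c_j)$ the singular terms of (3.2) combine into divided differences of $h'$. Thus

$$d\Sigma=h'(w)\big(f(w)\,ds+\sigma\,dB\big)+\mathcal O\,ds,\qquad|\mathcal O|\le C\sup\big(|h''|+|\partial_sh|\big), \tag{D.2}$$

where the supremum is over $[c_1,c_r]$.

### The upper bound

Here $w=c_r$. Choose

$$M=n^{0.55},\qquad s_1=n^{1.01},\qquad s_*=n^{1.05},$$

and fix a small $\epsilon>0$. The last term in the first bound of (D.1) is then negligible. Stop the flow at the first of three events: $\max|c_j|=3M$; $s=s_*$; $I=\epsilon I_0$. Until then $(X,T)\in\mathcal R$, $|X|\le M^3$ and $|T|\le M^2$.

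*First event.* Use (D.2) with $h=((|v|-2M)^+)^2$. For $|w|\ge2M$, $f(w)$ has the sign of $-w$ and $|f(w)|\ge|w|^3/2$. Hence $h'f\le-M^2h'^2$, and $\exp[\frac\beta2M^2(\Sigma-Cs)]$ is a supermartingale starting at $1$. The event requires $\Sigma\ge M^2$, and $s_*=o(M^2)$. Its probability is at most $e^{-\beta M^4/4}$.

*Second event.* On this event $X_{s_*}>2(T_{s_*}/3)^{3/2}>1.08\,s_*^{3/2}$. Since $x+3Ms_1=o(s_*^{3/2})$, there is a first time in $[s_1,s_*]$ at which $w\le-\sqrt{s_*}$. At that time $X>0$, $T\ge s_1$ and $b'(0)\ge0$. Also $b(v)\le\frac34Tv+1$ on $[-\sqrt T/2,0]$. By Lemma 1 with $u=0$, the probability that this event occurs and $w_s\to+\infty$ is at most $e^{-s_1^2/C}$.

*Third event.* Choose a smooth $\psi$ supported in $(\epsilon,1)$, with $0\le\psi\le1$ and $\int\psi\ge1-2\epsilon$. Use (D.2) with $h=\psi(I/I_0)\,h_0$, where

$$h_0(v)=\int_p^vg=-q^2\ln(1+\chi^2)-6\sqrt2\,p\,q^{3/2}\arctan\chi,\qquad\chi=\frac{v-p}{\sqrt{2q}} .$$

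On the support of $\psi$, since $T$ is bounded below and $I$ is large, we have

$$q\le2p^2,\qquad pq^{3/2}\asymp n,\qquad p\le M,\qquad1\le q\le Cn^{1/2}.$$

By (4.2), $|\dot p|\le CM/p^2$, $|\dot q|\le CM/p$ and $|\dot I|/I_0\le CM\sqrt q/n$. For $|v|\le3M$,

$$|h_0|\le Cn\ln n,\qquad|h_0''|\le\frac{Cn}q,\qquad|\partial_ph_0|\le\frac{Cn}{\sqrt q},\qquad|\partial_qh_0|\le\frac{Cn\ln n}q .$$

Since $n/q\asymp p\sqrt q$, these bounds give $|\mathcal O|\le CMn^{1/4}\ln n$. Both $\Sigma$ and $\int\mathcal O\,ds$ are therefore $O(n^{1.85}\ln n)=o(n^2)$.

By (D.2), the exponential supermartingale of $-\frac\beta4\sigma\int h'(w)\,dB$ satisfies

$$\exp\Big[-\frac\beta4\sigma\int h'\,dB-\frac\beta8\int h'^2ds\Big]=\exp\Big[\frac\beta8\int(2h'f-h'^2)\,ds+o(n^2)\Big].$$

By (4.5) and $\psi^2\le\psi$, the last integrand is at least $-\psi(I/I_0)\dot I$. On the third event its integral is at least $(1-2\epsilon)I_0$. This event thus has probability at most $\exp[-\frac\beta8(1-2\epsilon)I_0+o(n^2)]$.

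The first two contributions are negligible, since $M^4$ and $s_1^2$ are much larger than $n^2$. Using (4.4) and letting $\epsilon\to0$, we obtain the upper bound in (4.1).

### The lower bound

Here $w=c_1$. Put $L=x^{1/3}$ and $M=4L$. Measure the $c_j$ in units of $L$, $s$ and $T$ in units of $L^2$, and $X$ in units of $L^3$. The flow keeps its form, except that $f(w)$ is multiplied by $n$. Initially $(X,T)=(1,0)+o(1)$ and $|c_j|\le8$.

Let $w^*$ be the optimal path of Section 4, started from $(X,T)=(1,0)$. It ends at a point $p_0>0$, with $f(p_0)=f'(p_0)=0$. Prolong it by the constant $p_0$ up to a time $s_0$, so briefly that

$$A:=\int_0^{s_0}f(w^*)^2ds\le\frac{45}2\,5^{-8/3}+\epsilon .$$

During the prolongation $\partial_sf(v)=2v+p_0$. So there is a $u<p_0$ such that, along this path, $f'(u)>0$ and $f>0$ on $[u,p_0]$ for all $s$ near $s_0$.

Let $\mathbb Q$ be the law on $[0,s_0]$ of the flow in which $nf(w)$ is replaced by $\sqrt n\,(w^*-w)$. Put $W=1+\sum_j(c_j-w^*)^2$. Since $w^*$ is Lipschitz, the drift of $W^3$ under $\mathbb Q$ is at most $CW^3-6\sqrt n\,(w-w^*)^6$. Hence

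$$\mathbb E_{\mathbb Q}\int_0^{s_0}(w-w^*)^6ds\le Cn^{-1/2}.$$

It follows that $X$ converges uniformly in $s$ in mean square, and $f(w)$ converges in $L^2(\mathbb Q\otimes ds)$, to their values along $w^*$. By Girsanov's theorem, the entropy of $\mathbb Q$ relative to $\mathbb P$ is

$$S=\frac\beta8\,\mathbb E_{\mathbb Q}\int_0^{s_0}\big(nf(w)-\sqrt n\,(w^*-w)\big)^2ds=\frac\beta8\,n^2\,(A+o(1)).$$

Let $\mathcal A$ be the event that, at some time before $s_0$, we have $w\ge(u+p_0)/2$, $b'(u)\ge0$ and $\int_u^wb^+\ge20$. The other $c_j$ lie to the right of $w$, so near $u$ they contribute only $O(1)$ to $b$ and $b'$ at such a time, whereas $nf$ and $nf'$ are of order $n$ near $s_0$. Thus $\mathbb Q(\mathcal A)\to1$. The entropy inequality gives

$$\mathbb P(\mathcal A)\ge\exp\big[-(S+\ln2)/\mathbb Q(\mathcal A)\big].$$

By Lemmas 1 and 2 and the strong Markov property, $F_1\ge\frac12\mathbb P(\mathcal A)$. With (D.1), and letting $\epsilon\to0$, this gives the lower bound in (4.1). ∎
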